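# Recovering the Perturbation Function from an Augmented Lagrangian Dual

Claude

*Autonomous unpublished manuscript*

We ask whether the dual function of a generalized augmented Lagrangian determines the optimal value of an equality constrained program at every tolerance on the constraint violations. Programs are feasible and have objectives bounded below. The multiplier function vanishes at zero violation, is isotone in the violations, and is concave in $N\ge2$ nonnegative multipliers. We exhibit a function in the class of Gonen and Avriel for which the answer is yes, up to right-continuous regularization, and show that it is no for every semialgebraic function.

We then determine how large the multipliers must be. Suppose that there are $m$ constraints, that objective values lie in $[0,1]$, and that each multiplier is zero or lies in $[1/R,R]$. Recovery on the unit cube of tolerances, with small errors $\delta$ in the tolerance and $\varepsilon$ in the value, requires $\log R$ of order $\delta^{-\kappa}\log(1/\varepsilon)$, where $\kappa=\max\{m/N,(m-1)/(N-1)\}$. This order is attained. For the customary $N=m+1$, it is not attained by functions affine in the multipliers.

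## 1. INTRODUCTION

Consider a set $S\subset\mathbb R^n$, functions $f:S\to\mathbb R$ and $g:S\to\mathbb R^m$, and the program

$$\text{(P)}\qquad V_P=\inf\{f(x):x\in S,\ g(x)=0\}.\tag{1.1}$$

Throughout, every program is assumed to be feasible and to have $f$ bounded below. Given an augmented multiplier function $\varphi$, put

$$L(x,\theta)=f(x)+\varphi(g(x),\theta),\qquad H(\theta)=\inf_{x\in S}L(x,\theta),\tag{1.2}$$

where $\theta=(y,r)\in T=\mathbb R^{N-1}_+\times\mathbb R_+$. Gonen and Avriel [6] take $N=m+1$. We allow any $N\ge2$.

Write $|u|=(|u_1|,\dots,|u_m|)$ and $\mathbf 1=(1,\dots,1)$. For a *tolerance* $t\in\mathbb R^m_+$, the perturbation function and its regularization are

$$W(t)=\inf\{f(x):x\in S,\ |g(x)|\le t\},\qquad W^+(t)=\lim_{\delta\downarrow0}W(t+\delta\mathbf 1).\tag{1.3}$$

It is shown in [6] that $\sup_TH=W^+(0)$ whenever $\varphi$ satisfies five assumptions, A.1–A.5, which are recalled below.

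The same dual function carries information about every other tolerance. If $\varphi$ is isotone in $|u|$, then $H(\theta)\le f(x)+\varphi(t,\theta)$ whenever $|g(x)|\le t$. Hence, for any $\Theta\subset T$,

$$W_\Theta(t):=\sup_{\theta\in\Theta}\,[H(\theta)-\varphi(t,\theta)]\le W(t).\tag{1.4}$$

Our purpose is to find out when these bounds recover all of $W$, and how large the multipliers must be for them to do so. We require $\varphi$ to vanish at $u=0$, to be isotone, and to be concave in $\theta$. The last condition is the one used in [6, Lemma 2] to make the dual a concave program.

Section 2 treats exact recovery. If $\varphi$ also satisfies A.1–A.5 and $r$ enters through a separate additive term, there are at most $2^{N-1}$ tolerances at which $W_T\ge W^+$ for all programs. Nevertheless, an explicit function satisfying all these assumptions except the separation gives $W_T=W^+$ everywhere.

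Section 3 contains the main result, Theorem 4. It gives matching upper and lower bounds on the size of the multipliers, for all $m$ and $N$. For $N=m+1$ and objectives with values in $[0,1]$, the best accuracy obtainable from multipliers that are zero or lie in $[1/R,R]$ has order

$$\left(\frac{\log\log R}{\log R}\right)^{(m+1)/m}.\tag{1.5}$$

The lower bound applies to every method of reconstruction, not only to (1.4). Section 4 shows by examples that polynomial sizes suffice if concavity is dropped, or if the orthant $T$ is replaced by a curved cone.

Several lines of earlier work bear on this question. Everett [5] used one Lagrangian to solve a program for many resource levels, and observed that some levels are missed. Gould [7] and Tind and Wolsey [13] close these gaps with nonlinear price functions. Rockafellar [11] obtains nonconvex duality from a quadratic function that is concave in finitely many multipliers, but is not isotone in $|u|$. The recovery of a function from a generalized conjugate was studied by Balder [1] and by Dolecki and Kurcyusz [3]; see also [2, 12]. Our Theorem 1 is a version of their criteria, and we claim no novelty for it. Axiomatic treatments of the zero gap property for a fixed program are given in [4, 14]. Li [9] removes duality gaps by passing to a power that depends on the problem. The approximation of efficient sets by general scalarizations is studied by Helfrich, Herzel, Ruzika and Thielen [8]. We know of no earlier lower bound on the multipliers that holds for all concave isotone multiplier functions, nor of a construction attaining such a bound.

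## 2. DUALITY AT EVERY TOLERANCE

Let $\|\cdot\|$ be the maximum norm and $e_i$ the $i$th unit vector. Vector inequalities are componentwise. The assumptions of [6] on a real-valued $\varphi$, with the choice $\lambda(u)=|u|$ made in Section 3 there, are as follows.

**A.1.** $\varphi(0,\theta)=0$.

**A.2.** $\sup_\theta\varphi(u,\theta)=+\infty$ for $u\ne0$.

**A.3.** $|u|\le|v|$ implies $\varphi(u,\theta)\le\varphi(v,\theta)$.

**A.4.** $\varphi(u,0,r)$ is nonnegative and nondecreasing in $r$. For all $s\ge0$ and $\eta>0$, the difference $\varphi(u,0,r)-\varphi(u,0,s)$ tends to $+\infty$ with $r$, uniformly on $\|u\|\ge\eta$.

**A.5.** There is a real function $\Psi\ge0$, with $\Psi(a,b)\to0$ as $b\to\infty$ for each $a$, such that
$$\varphi(u,y,r)-\varphi(u,z,s)\ge-\Psi(y-z,r-s)\qquad(r>s).$$

Denote by $\Phi_N$ the class of functions satisfying A.1–A.5. Denote by $\mathcal C_N$ the class of functions that satisfy A.1 and A.3 and are concave in $\theta\in T$. Note that A.1 and A.3 imply $\varphi\ge0$. Put

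$$\mu_\delta(t,\theta)=\min_{1\le i\le m}\varphi((t_i+\delta)e_i,\theta),\qquad d(u,t)=\max_{1\le i\le m}(|u_i|-t_i)_+.\tag{2.1}$$

By A.3, $\varphi(u,\theta)\ge\mu_\delta(t,\theta)$ whenever $d(u,t)\ge\delta$.

**LEMMA 1.** *Let $\varphi$ satisfy A.1 and A.3. Let $t\ge0$ and $\delta>0$.*

(a) *For every program,*
$$H(\theta)\ge\min\{W(t+\delta\mathbf 1),\ \inf\nolimits_S f+\mu_\delta(t,\theta)\}.\tag{2.2}$$

(b) *Given $0<\eta<M$, there are programs $P'$ and $P''$ with objective values in $[0,M]$ such that*
$$W'(t+\gamma\mathbf 1)=M,\qquad W''(t+\gamma\mathbf 1)=M-\eta\qquad(0\le\gamma<\delta),$$
*and such that $H'(\theta)\ne H''(\theta)$ implies*
$$\varphi(t,\theta)<\eta,\qquad\mu_\delta(t,\theta)>M-\eta.\tag{2.3}$$

*Proof.* For (a), each $x\in S$ satisfies either $|g(x)|\le t+\delta\mathbf 1$ or $d(g(x),t)\ge\delta$.

For (b), let $P'$ have $m+1$ points, at which $(f,g)$ takes the values $(M,0)$ and $(0,(t_i+\delta)e_i)$, $i=1,\dots,m$. Let $P''$ have one more point, with value $(M-\eta,t)$. Both can be written as 0–1 linear programs, by taking the points to be unit vectors. The values of $W'$ and $W''$ are as stated, and

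$$H'=\min\{M,\mu_\delta(t,\cdot)\},\qquad H''=\min\{H',\,M-\eta+\varphi(t,\cdot)\}.\tag{2.4}$$

These differ at $\theta$ only if $M-\eta+\varphi(t,\theta)<\min\{M,\mu_\delta(t,\theta)\}$, which gives (2.3). ∎

**DEFINITION 1.** A tolerance $t$ is *gap-free* for $\varphi$ if $W_T(t)\ge W^+(t)$ for every program. The function $\varphi$ is *complete* if every tolerance is gap-free.

**THEOREM 1.** *Let $\varphi$ satisfy A.1 and A.3.*

(a) *A tolerance $t$ is gap-free if and only if there is a sequence $\theta^j\in T$ such that*
$$\varphi(t,\theta^j)\to0,\qquad\varphi(u,\theta^j)\to+\infty\quad\text{whenever }|u|\not\le t.\tag{2.5}$$

(b) *$\varphi$ is complete if and only if any two programs with the same $H$ have the same $W^+$.*

*Proof.* (a) If (2.5) holds, then (2.2) gives $W_T(t)\ge W(t+\delta\mathbf 1)$ for every $\delta>0$. Conversely, suppose that $t$ is gap-free, and take $P'$ with $\delta=1/j$ and $M=j$. Some $\theta^j$ satisfies $H'(\theta^j)-\varphi(t,\theta^j)>j-1/j$. By (2.4),

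$$\varphi(t,\theta^j)<1/j,\qquad\mu_{1/j}(t,\theta^j)>j-1/j,\tag{2.6}$$

and (2.5) follows.

(b) Let $\varphi$ be complete and $H_1=H_2$. By (1.4),
$$W_1(t+2\delta\mathbf 1)\le W_1^+(t+\delta\mathbf 1)\le W_2(t+\delta\mathbf 1).$$
Thus $W_1^+\le W_2^+$, and equality holds by symmetry. Conversely, the programs $P'$ and $P''$ with $\delta=\eta=1/j$ and $M=j\ge2$ have different values of $W^+(t)$. If $H$ determines $W^+$, their dual functions differ at some $\theta^j$. Then (2.3) gives (2.6). ∎

The sequence in (2.5) does not depend on the program, and it also yields primal solutions.

**COROLLARY 1.** *Let $\varphi$ satisfy A.1, A.3 and (2.5). Let $S$ be compact and $f,g$ continuous. If $x^j$ minimizes $L(\cdot,\theta^j)$, then every cluster point of $(x^j)$ attains the infimum $W(t)$ in (1.3).*

*Proof.* By (1.4), $f(x^j)+\varphi(g(x^j),\theta^j)\le W(t)+\varphi(t,\theta^j)$. Hence $\limsup f(x^j)\le W(t)$, and $\varphi(g(x^j),\theta^j)$ is bounded. Since $\mu_\delta(t,\theta^j)\to\infty$ for each $\delta>0$, it follows that $d(g(x^j),t)\to0$. ∎

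Concavity will enter through a standard inequality of Harnack type.

**LEMMA 2.** *Let $\varphi\in\mathcal C_N$, $\theta,\theta'\in T$ and $B\ge1$. If $\theta\le B\theta'$, then $\varphi(u,\theta)\le B\varphi(u,\theta')$.*

*Proof.* For $B>1$ we can write $\theta'=B^{-1}\theta+(1-B^{-1})\theta''$ with $\theta''\in T$. Apply concavity and $\varphi(u,\theta'')\ge0$. The case $B=1$ follows by letting $B\downarrow1$. ∎

**THEOREM 2.** *Let $\varphi\in\Phi_N\cap\mathcal C_N$ satisfy*
$$\sup_{y\ge0}\,[\varphi(u,y,1)-\varphi(u,y,0)]<\infty\qquad\text{for each }u.\tag{2.7}$$
*Then at most $2^{N-1}$ tolerances are gap-free.*

Condition (2.7) holds whenever $\varphi$ is the sum of a function of $(u,y)$ and a function of $(u,r)$. Example 2 attains the bound for $N=m+1$.

*Proof.* Let $t\ne0$ be gap-free, and take $\theta^j=(y^j,r_j)$ as in (2.5). After passing to a subsequence, each coordinate either tends to zero or stays above a constant $c\in(0,1]$.

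If $r_j\ge c$, Lemma 2 gives $\varphi(t,0,r)=0$ for all $r$, contrary to A.4. Hence $r_j\to0$. Let $I$ index the coordinates of $y^j$ that stay above $c$, let $J$ index the other coordinates of $y^j$, and let $e_I,e_J$ be the indicator vectors. The set $I$ is nonempty, for otherwise Lemma 2 would make $\varphi(u,\theta^j)$ bounded for every $u$. We claim that

$$\{u\ge0:\varphi(u,e_I,0)=0\}=\{u:0\le u\le t\}.\tag{2.8}$$

Since $\varphi(t,e_I,0)\le c^{-1}\varphi(t,\theta^j)\to0$, the left side contains the right side.

Now let $u\ge0$ and $\varphi(u,e_I,0)=0$. Obtain $z^j$ from $y^j$ by setting the coordinates in $J$ to zero. Lemma 2 gives $\varphi(u,z^j,0)=0$. By (2.7), $\varphi(u,z^j,1)\le K$ for some constant $K$. For large $j$, Lemma 2 and A.5 give

$$\varphi(u,\theta^j)\le\varphi(u,z^j+e_J,1)\le\varphi(u,z^j,2)+\Psi(-e_J,1)\le2K+\Psi(-e_J,1).$$

By (2.5), $u\le t$, which proves (2.8). Thus $I$ determines $t$, and at most $2^{N-1}-1$ nonzero tolerances are gap-free. ∎

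The next lemma produces members of $\Phi_N$.

**LEMMA 3.** *Let $\varphi_0\in\mathcal C_N$. Let $\sigma(u)\ge0$ be isotone in $|u|$ and vanish exactly at $u=0$. Suppose that*
$$|\varphi_0(u,y,r)-\varphi_0(u,z,r)|\le\sigma(u)\|y-z\|_1.\tag{2.9}$$
*Then $\varphi=\varphi_0+r\sigma^2$ belongs to $\Phi_N\cap\mathcal C_N$.*

*Proof.* Clearly $\varphi\in\mathcal C_N$. By Lemma 2, $\varphi_0$ is nondecreasing in $r$. For $r>s$ we therefore have

$$\varphi(u,y,r)-\varphi(u,z,s)\ge(r-s)\sigma(u)^2-\sigma(u)\|y-z\|_1\ge-\frac{\|y-z\|_1^2}{4(r-s)}.$$

This is A.5. The first inequality with $y=z=0$ gives A.2 and A.4, because $\sigma(u)\ge\min_i\sigma(\eta e_i)>0$ for $\|u\|\ge\eta$. ∎

**THEOREM 3.** *Let $N=m+1$, $\alpha(s)=s/(1+s)$ and $\alpha_i=\alpha(|u_i|)$. Define*
$$\varphi^*(u,y,r)=\sum_{i=1}^m\big[r^{1-\alpha_i}(r+y_i)^{\alpha_i}-r\big]+r\,\alpha(\|u\|)^2,\tag{2.10}$$
*with value zero for $r=0$. Then $\varphi^*\in\Phi_N\cap\mathcal C_N$, and for every program and every $t\ge0$,*
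$$W^+(t)=\sup_{\theta\in T}\,[H(\theta)-\varphi^*(t,\theta)].\tag{2.11}$$

*Proof.* Each bracket is a weighted geometric mean of two nonnegative linear functions, less a linear function, so it is concave. For $r>0$ it equals $r[(1+y_i/r)^{\alpha_i}-1]$. This expression vanishes when $u_i=0$, is nondecreasing in $|u_i|$, and has derivative in $y_i$ between $0$ and $\alpha_i$. Lemma 3 thus applies with $\sigma(u)=\alpha(\|u\|)$.

Fix $t$ and $\delta>0$. For $\rho>1$, define $\theta_\rho$ by $r=1/\rho$ and $1+y_i/r=\rho^{1/\alpha(t_i+\delta)}$. The $i$th bracket becomes

$$\rho^{\,\alpha_i/\alpha(t_i+\delta)-1}-\rho^{-1}.$$

As $\rho\to\infty$, we obtain $\varphi^*(t,\theta_\rho)\to0$ and $\mu_{2\delta}(t,\theta_\rho)\to\infty$. By (2.2), $W_T(t)\ge W(t+2\delta\mathbf 1)$, and so $W_T(t)\ge W^+(t)$.

For the reverse inequality, (1.4) gives $H(\theta)-\varphi^*(t+\delta\mathbf 1,\theta)\le W(t+\delta\mathbf 1)$. Let $\delta\downarrow0$ and use the continuity of $\varphi^*$ in $u$. ∎

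Since $\varphi^*(\cdot,0,r)$ is bounded, the boundedness condition of [6] for $\varphi^*$ says precisely that $f$ is bounded below. For this function, (2.11) therefore extends [6, Theorem 2] from $t=0$ to all tolerances, with no further hypothesis on a feasible program.

## 3. THE SIZE OF THE MULTIPLIERS

For $R\ge1$ and integers $k\ge1$, put

$$T_R=(\{0\}\cup[1/R,R])^N,\qquad[k]=\{0,\dots,k-1\},\qquad\kappa=\max\Big\{\frac mN,\frac{m-1}{N-1}\Big\}.\tag{3.1}$$

A bound on both sides is needed, since an upper bound alone could be met by rescaling $\theta$. Nonnegative fractions whose numerators and denominators have at most $\log_2R$ binary digits lie in $\{0\}\cup[1/R,R]$. Constants denoted by $c$ and $C$ are positive and depend only on $m$ and $N$.

**DEFINITION 2.** Let $R_\varphi(\delta,\varepsilon)$ be the infimum of the numbers $R\ge1$ with the following property: any two programs with $0\le f\le1$ whose dual functions agree on $T_R$ satisfy

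$$W_1(t+\delta\mathbf 1)\le W_2(t)+\varepsilon\qquad\text{for all }t\in[0,1]^m.\tag{3.2}$$

If there is no such $R$, put $R_\varphi(\delta,\varepsilon)=+\infty$.

The lower bounds rest on a counting argument.

**LEMMA 4.** *Let $\varphi\in\mathcal C_N$, $\eta>0$, $B>1$, and let $G$ be a finite set of tolerances. Suppose that each $t\in G$ has a multiplier $\theta(t)\in T_R$ with*
$$\varphi(t,\theta(t))\le\eta,\qquad\varphi(s,\theta(t))>B\eta\quad\text{for all }s\in G,\ s\not\le t.\tag{3.3}$$
*Put $K=2+\lfloor2\log_BR\rfloor$. Then $|G|\le K^N$. If $G=h[k]^m$ for some $h>0$, then $K\ge k^\kappa/m$.*

*Proof.* Define $x(t)\in[K]^N$ by $x_l(t)=0$ if $\theta_l(t)=0$, and by
$$x_l(t)=1+\lfloor\log_B(R\,\theta_l(t))\rfloor$$
otherwise. If $x(t)\le x(s)$, then $\theta(t)\le B\theta(s)$. Lemma 2 then gives $\varphi(s,\theta(t))\le B\eta$, and so $s\le t$.

It follows that $x$ is injective and that it maps antichains (sets of pairwise incomparable vectors) to antichains. In particular, $|G|\le K^N$.

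An antichain in $[K]^N$ has at most $K^{N-1}$ elements, because no two of them agree in the first $N-1$ coordinates. On $[k]^m$ the sum of the coordinates takes at most $mk$ values. One of its level sets is therefore an antichain with at least $k^{m-1}/m$ elements. Hence $K^N\ge k^m$ and $K^{N-1}\ge k^{m-1}/m$. ∎

We next show that these two counts are the only obstructions, up to a constant.

**LEMMA 5.** *For every $k\ge2$ there are an integer $K\le Ck^\kappa$ and a map $\pi:[k]^m\to[K]^N$ such that $\pi(a)\le\pi(b)$ implies $a\le b$.*

*Proof.* Suppose first that $N\ge m$, so that $\kappa=m/N$. For $N=m$ use the identity.

We describe a step from dimension $\nu$ to dimension $\nu+1$. Given $k\ge2$, let $q=\lceil k^{1/(\nu+1)}\rceil\ge2$. For $a\in[k]^\nu$, consider the system

$$a_i=qx_i+x_{i+1},\qquad i=1,\dots,\nu.\tag{3.4}$$

Each integer $x_1$ determines an integer solution, in which $x_{\nu+1}$ equals $(-q)^\nu x_1$ plus a constant. Choose $x_1$ so that $0\le x_{\nu+1}<q^\nu$. Since $|x_i|\le q^\nu+|x_{i+1}|/q$, backward induction gives $|x_i|\le2q^\nu$ for all $i$.

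After a translation, $a\mapsto x$ maps $[k]^\nu$ into $[k']^{\nu+1}$, where
$$k'=4q^\nu+1\le5\cdot2^\nu k^{\nu/(\nu+1)}.$$
The coefficients in (3.4) are nonnegative, so $x(a)\le x(b)$ implies $a\le b$. Composing these steps for $\nu=m,\dots,N-1$ gives the exponent $\prod\nu/(\nu+1)=m/N$.

Suppose now that $N<m$, so that $\kappa=(m-1)/(N-1)$. Write $a=(w,z)\in[k]^N\times[k]^{m-N}$, and let $q=\lceil k^{(m-N)/(N-1)}\rceil$. Choose an injection $z\mapsto(\zeta_1,\dots,\zeta_{N-1})\in[q]^{N-1}$, and put

$$\zeta_N=(N-1)(q-1)-\sum_{l<N}\zeta_l,\qquad\pi(a)=w+k\,\zeta(z).$$

Let $a'=(w',z')$. If $z\ne z'$, then $\zeta(z)$ and $\zeta(z')$ are distinct and have equal sums. Hence $\zeta_l(z)>\zeta_l(z')$ for some $l$, and $\pi_l(a)>\pi_l(a')$. Thus $\pi(a)\le\pi(a')$ forces $z=z'$ and $w\le w'$. We may take $K=Nkq\le2Nk^\kappa$. ∎

**LEMMA 6.** *Let $(\delta_j,\varepsilon_j)$, $j=1,2,\dots$, be a finite or infinite sequence in $(0,1]\times(0,1/16]$. There are $\varphi\in\Phi_N\cap\mathcal C_N$ and numbers $R_j$ with*
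$$\log R_j\le C\sum_{i\le j}\delta_i^{-\kappa}\log(1/\varepsilon_i)\tag{3.5}$$
*such that, for each $j$ and each $t\in[0,1]^m$, some $\theta\in T_{R_j}$ satisfies*
$$\varphi(t,\theta)\le\varepsilon_j,\qquad\mu_{\delta_j}(t,\theta)\ge1.\tag{3.6}$$

*Proof.* Let $h_j=\delta_j/2$ and $k_j=\lceil1/h_j\rceil+1\le4/\delta_j$. Take $\pi^j:[k_j]^m\to[K_j]^N$ from Lemma 5, and put

$$B_j=\frac{2N}{\varepsilon_j},\qquad D_j=\frac{B_j^{K_j+1}}{\delta_j},\qquad A_j=D_j\prod_{i<j}D_i^2,\qquad R_j=A_jD_j.$$

Then (3.5) holds, because $\log D_j\le C\delta_j^{-\kappa}\log(1/\varepsilon_j)$.

For $a\in[k_j]^m$, define a multiplier $\theta^{j,a}\in T_{R_j}$ and a linear function $\ell_{j,a}$ by

$$\theta^{j,a}_l=A_jB_j^{-\pi^j_l(a)}\ \ (l<N),\qquad\theta^{j,a}_N=A_j^{-1}B_j^{-\pi^j_N(a)},\qquad\ell_{j,a}(\theta)=\frac1{B_j}\sum_{l=1}^N\frac{\theta_l}{\theta_l^{j,a}}.$$

Directly from these definitions,

$$\theta^{j,a}_l\ge1/\delta_j\ \ (l<N),\qquad\theta^{j,a}_N\le\varepsilon_j/2,\qquad\ell_{j,a}(\theta^{j,a})=\varepsilon_j/2.\tag{3.7}$$

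If $b\not\le a$, then $\pi^j_l(b)\ge\pi^j_l(a)+1$ for some $l$. Consequently,

$$\ell_{j,b}(\theta^{j,a})\ge1\qquad(b\not\le a).\tag{3.8}$$

If $i\ne j$, the larger of $A_i,A_j$ is at least $D_iD_j$ times the smaller. Take $l=1$ when $i<j$, and $l=N$ when $i>j$. In either case,
$$\theta_l^{j,a}/\theta_l^{i,b}\ge B_j^{-K_j}D_jD_i\ge B_i/\delta_j.$$
Hence

$$\ell_{i,b}(\theta^{j,a})\ge1/\delta_j\qquad(i\ne j,\ b\in[k_i]^m).\tag{3.9}$$

Now define

$$\varphi_0(u,\theta)=\inf_{i,\ b\in[k_i]^m}\left\{\min\Big(1,\frac{\|u\|}{\delta_i}\Big)\,\ell_{i,b}(\theta)+\frac{d(u,h_ib)}{h_i}\right\},\tag{3.10}$$

and let $\varphi=\varphi_0+r\|u\|^2$. Each term in (3.10) is nonnegative, affine in $\theta$, isotone in $|u|$, and zero at $u=0$. Thus $\varphi_0\in\mathcal C_N$. By (3.7), the coefficient of each $y_l$ in each term lies in $[0,\|u\|]$. Lemma 3, with $\sigma(u)=\|u\|$, shows that $\varphi\in\Phi_N\cap\mathcal C_N$.

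Given $j$ and $t\in[0,1]^m$, choose $a\in[k_j]^m$ with $t\le h_ja\le t+h_j\mathbf 1$, and take $\theta=\theta^{j,a}$. The term $(j,a)$ and (3.7) give $\varphi(t,\theta)\le\varepsilon_j$.

Let $u=(t_\nu+\delta_j)e_\nu$ for some $\nu$, so that $\|u\|\ge\delta_j$. Every term $(i,b)$ in (3.10) is at least $1$:

- If $i=j$ and $b\le a$, then $d(u,h_jb)\ge h_j$.
- If $i=j$ and $b\not\le a$, then (3.8) applies.
- If $i\ne j$, then $\min(1,\|u\|/\delta_i)\ge\delta_j$ and (3.9) applies.

This proves (3.6). ∎

**THEOREM 4** (Size of the multipliers). *There are $c,C,\delta_0>0$, depending only on $m$ and $N$, such that the following hold for $0<\delta\le\delta_0$ and $0<\varepsilon\le1/16$.*

(a) *Every $\varphi\in\mathcal C_N$ satisfies*
$$\log R_\varphi(\delta,\varepsilon)\ge c\,\delta^{-\kappa}\log(1/\varepsilon).$$

(b) *Some $\varphi\in\Phi_N\cap\mathcal C_N$, depending on $\delta$ and $\varepsilon$, satisfies*
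$$\log R_\varphi(\delta,\varepsilon)\le C\,\delta^{-\kappa}\log(1/\varepsilon).$$

(c) *A single $\varphi\in\Phi_N\cap\mathcal C_N$ satisfies the bound in* (b) *for all pairs with $\delta=\varepsilon$.*

*In* (b) *and* (c) *the recovery is given by* (1.4). *That is, for some $R$ within the stated bound, every program with $0\le f\le1$ satisfies*
$$W(t+\delta\mathbf 1)-\varepsilon\le W_{T_R}(t)\le W(t)\qquad(t\in[0,1]^m).\tag{3.11}$$

*Proof.* (a) Let $R$ have the property in Definition 2, and let $t\in[0,1]^m$. Apply Lemma 1(b) with $M=1$, $\eta=2\varepsilon$, and $2\delta$ in place of $\delta$. The two programs violate (3.2), so their dual functions differ at some $\theta(t)\in T_R$. By (2.3),

$$\varphi(t,\theta(t))<2\varepsilon,\qquad\mu_{2\delta}(t,\theta(t))>1/2.\tag{3.12}$$

Lemma 4 now applies with $\eta=2\varepsilon$, $B=1/(4\varepsilon)$ and $G=2\delta[k]^m$, where $k=\lfloor1/(2\delta)\rfloor+1$. It gives

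$$2+2\log_BR\ge(2\delta)^{-\kappa}/m.$$

Choose $\delta_0$ so that the right side is at least $4$. Since $B\ge\varepsilon^{-1/2}$, we obtain
$$\log R\ge\frac{(2\delta)^{-\kappa}}{8m}\log(1/\varepsilon).$$

(b) Apply Lemma 6 to the single pair $(\delta,\varepsilon)$. If $0\le f\le1$, then (2.2) and (3.6) give $H(\theta)\ge W(t+\delta\mathbf 1)$ and $\varphi(t,\theta)\le\varepsilon$. This proves (3.11). Since $W_{T_R}$ depends only on the restriction of $H$ to $T_R$, (3.11) implies (3.2).

(c) Apply Lemma 6 with $\delta_j=\varepsilon_j=2^{-j-3}$. Given $\varepsilon$, choose $j$ with $\varepsilon/2<\varepsilon_j\le\varepsilon$. The sum in (3.5) is at most $C\varepsilon^{-\kappa}\log(1/\varepsilon)$, and (3.11) follows as before. ∎

For $N=m+1$ we have $\kappa=m/(m+1)$. Solving $\log R\asymp\varepsilon^{-\kappa}\log(1/\varepsilon)$ for $\varepsilon$ gives (1.5). An exponent below $1$ cannot be reached by an affine function, even one designed for the given accuracy.

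**THEOREM 5.** *Let $\varphi\in\mathcal C_N$ be affine in $\theta$. For all $\delta$ and $\varepsilon$ below thresholds depending only on $N$,*
$$\log R_\varphi(\delta,\varepsilon)\ge c\,\delta^{-1}\log(1/\varepsilon).$$

*Proof.* Write $\varphi(u,\theta)=\sum_{l=0}^N\theta_la_l(u)$, with $\theta_0=1$. Setting $\theta=0$, and then letting one multiplier tend to infinity, shows that each $a_l$ is nonnegative and isotone.

Let $R$ have the property in Definition 2. Put $t^j=2j\delta\mathbf 1$, and for $0\le j\le1/(2\delta)$ take $\theta^j=\theta(t^j)$ from (3.12). Since $\varphi(t^{j+1},\theta^j)>1/2$, there is an index $l=l(j)$ with

$$\theta^j_l\,a_l(t^{j+1})>\frac1{2(N+1)}.$$

If $i>j$ and $l(i)=l(j)=l$, then $\theta_l^i\,a_l(t^{j+1})\le\varphi(t^i,\theta^i)<2\varepsilon$. Thus
$$\theta^i_l<4(N+1)\varepsilon\,\theta^j_l\le\varepsilon^{1/2}\theta^j_l$$
for small $\varepsilon$. These multipliers are nonzero, so they lie in $[1/R,R]$. Each index is therefore used at most $1+4\log R/\log(1/\varepsilon)$ times, and

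$$\frac1{2\delta}\le(N+1)\Big(1+\frac{4\log R}{\log(1/\varepsilon)}\Big).$$

The assertion follows. ∎

Lemma 4 also explains why variable exponents appear in (2.10). An o-minimal expansion of the real field is *polynomially bounded* if each definable function of one variable is bounded by a power at infinity. The semialgebraic sets form such a structure.

**THEOREM 6.** *If $\varphi\in\mathcal C_N$ is semialgebraic, or more generally is definable in a polynomially bounded o-minimal expansion of the real field, then only finitely many tolerances are gap-free.*

*Proof.* For a gap-free $t$ and $\eta>0$, let $\rho_t(\eta)$ be the infimum of the $R\ge1$ for which some $\theta\in T_R$ has $\varphi(t,\theta)\le\eta$ and $\mu_\eta(t,\theta)\ge1$. This function is finite by Theorem 1, and it is definable. Hence there is a positive integer $A(t)$ with $\rho_t(\eta)<\eta^{-A(t)}$ for all small $\eta$.

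Let $G$ be a finite set of gap-free tolerances with $A(t)\le A$. For small $\eta\le1/8$, Lemma 4 applies with $R=\eta^{-A}$ and $B=1/(2\eta)$. It gives $|G|\le(3A+2)^N$. The set of gap-free tolerances is therefore countable.

By Theorem 1, this set is described by the condition that for every $\eta>0$ some $\theta\in T$ has $\varphi(t,\theta)\le\eta$ and $\mu_\eta(t,\theta)\ge1/\eta$. It is thus definable, and a countable definable set is finite. ∎

Miller [10] proved that an o-minimal expansion of the real field either is polynomially bounded or defines the exponential function. Together with Theorems 3 and 6, this gives the following.

**COROLLARY 2.** *An o-minimal expansion of the real field defines a complete member of $\mathcal C_{m+1}$ if and only if it defines the exponential function.*

## 4. EXAMPLES OF AUGMENTED MULTIPLIER FUNCTIONS

Unless stated otherwise, $N=m+1$ in this section.

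**EXAMPLE 1.** Examples 1, 3 and 8 of [6] have the form

$$\varphi(u,y,r)=\sum_{i=1}^m\big(y_i|u_i|^p+r|u_i|^q\big),\qquad p,q>0.\tag{4.1}$$

Doubling a positive coordinate of $t$ multiplies $\varphi(t,\theta)$ by at most $2^{\max(p,q)}$. By Theorem 1, the only gap-free tolerance is $t=0$.

**EXAMPLE 2.** The bound in Theorem 2 is attained by

$$\varphi(u,y,r)=\sum_{l=1}^my_l\,d(u,2\cdot\mathbf 1-e_l)+r\|u\|^2.\tag{4.2}$$

This function satisfies (2.7), and it lies in $\Phi_N\cap\mathcal C_N$ by Lemma 3. For each nonempty $I\subset\{1,\dots,m\}$, the sequence $\theta^j=(je_I,0)$ shows that $2\cdot\mathbf 1-e_I$ is gap-free. The sequence $(0,j)$ does the same for $t=0$. This gives $2^m$ tolerances.

**EXAMPLE 3.** Theorem 5 is sharp. In the spirit of the power method of [9], take

$$\varphi(u,y,r)=\sum_{i=1}^my_i\big[(1+|u_i|)^p-1\big],\qquad p=\frac{\log(2m/\varepsilon)}{\log(1+\delta/2)}.\tag{4.3}$$

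For $t\in[0,1]^m$, put $y_i=(\varepsilon/m)(1+t_i)^{-p}$ and $r=0$. Then $\varphi(t,\theta)\le\varepsilon$, and
$$\mu_\delta(t,\theta)\ge(\varepsilon/m)\big[(1+\delta/2)^p-1\big]\ge1.$$
Hence (3.11) holds with $\log R\le C\delta^{-1}\log(1/\varepsilon)$. Weighted power sums thus have the optimal order among affine functions, but not among concave ones.

**EXAMPLE 4.** Very large multipliers remain necessary when the data are continuous. Let $\varphi\in\mathcal C_N$, and consider programs with $S=[0,2]^m$, $g(x)=x$, and $f$ 1-Lipschitz in the maximum norm. Suppose that two such programs whose dual functions agree on $T_R$ always have $|W_1-W_2|<\eta$ on $[0,1]^m$, where $\eta$ is small. We show that $\log R\ge c\eta^{-\kappa}$.

For $s\ge0$ with $t=s+\eta\mathbf 1\in[0,1]^m$, take

$$f'(x)=1-d(x,t),\qquad f''(x)=\min\{f'(x),\,1-\eta+\|x-t\|\}.$$

Then $W'(t)=1$ and $W''(t)\le1-\eta$, so the dual functions differ at some $\theta\in T_R$. Consequently, for some $x\in S$,

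$$1-\eta+\|x-t\|+\varphi(x,\theta)<H'(\theta)\le\min\{1,\ 1-4\eta+\mu_{4\eta}(t,\theta)\}.$$

This gives $x\ge s$, $\varphi(s,\theta)<\eta$ and $\mu_{5\eta}(s,\theta)>3\eta$. Lemma 4, with $B=3$ and a grid of mesh $5\eta$, proves the bound.

**EXAMPLE 5.** Concavity cannot be omitted from Theorem 4(a) or Theorem 6. The semialgebraic function $\varphi(u,y,r)=r\,d(u,y)$ satisfies A.1 and A.3. It is complete, as the sequence $\theta^j=(t,j)$ shows. Rounding $t\in[0,1]^m$ up to a grid of mesh $\delta/2$ and taking $r=2/\delta$ gives (3.11) with $\varepsilon=0$ and $R=2/\delta$.

**EXAMPLE 6.** Nor can the orthant be replaced by an arbitrary convex cone. On
$$T'=\{(y,r,s)\in\mathbb R_+^{m+2}:\|y\|_2^2\le rs\},$$
consider the following adaptation of the quadratic function of [11]:

$$\varphi(u,y,r,s)=\min\Big\{r\|u\|_2^2,\ \inf_{v\ge|u|}\big(r\|v\|_2^2-2y^Tv+s\big)\Big\}.\tag{4.4}$$

It is nonnegative on $T'$, semialgebraic, and concave in the multipliers, and it satisfies A.1 and A.3. At $(y,r,s)=r\,(t,1,\|t\|_2^2)$ it equals $r\sum_i(|u_i|-t_i)_+^2$.

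Lemma 1 and Theorem 1 use no property of the multiplier set, so this function is complete. Rounding as in Example 5 and taking $r=4/\delta^2$ gives recovery with $\varepsilon=0$, from multipliers that are zero or lie in $[1,16m/\delta^2]$. The obstruction in Theorem 4(a) thus depends on having both concavity and an orthant of multipliers.
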